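\documentclass[prl,aps,twocolumn,a4paper]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem*{proposition}{Proposition}
\newtheorem*{lemma}{Lemma}

\def\Tr{\operatorname{Tr}}
\def\id{\mathsf{id}}
\def\one{\mathbf{1}}
\def\mE{\mathcal{E}}
\def\mR{\mathcal{R}}
\def\mS{\mathcal{S}}
\def\mP{\mathcal{P}}
\def\mL{\mathcal{L}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\begin{document}

\title{On the equivalence of complete positivity, Markovianity, and data processing:\\ an elementary proof in finite dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Buscemi showed that three conditions on a finite-dimensional reference-system-environment state coincide: every isometric system-environment evolution obeys the data-processing inequality; the state is Markovian; every such evolution reduces to a channel on the system. His proof quotes strong subadditivity and its equality case. We give a short proof, for states of any rank, that quotes neither. We take a scalar trace function that appears in recent work of Yang, and replace its analysis by Poisson integrals with an inspection of leading Taylor terms. No integral, operator convexity, or interpolation theorem is needed.
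\end{abstract}

\maketitle

A quantum system that starts out correlated with its environment need not evolve by a completely positive (CP) map~\cite{pechukas}. Buscemi~\cite{buscemi} determined when it must. Given a state of a system $Q$, an environment $E$, and a reference $R$, all reduced dynamics are CP exactly when none of them increases the mutual information with $R$, and this happens exactly when $I(R;E|Q)=0$.

The proof in Ref.~\cite{buscemi} is brief because it rests on two deep results. One is the data-processing theorem, or equivalently strong subadditivity, $I(R;E|Q)\ge0$~\cite{lieb-ruskai}. The other is the recovery theorem: if $I(R;E|Q)=0$, a channel acting on $Q$ alone rebuilds the state from its marginal on $RQ$~\cite{petz86,hjpw}. Both are in turn special cases of Buscemi's theorem, as we recall below. A simpler proof of that theorem must therefore be a simpler proof of these two results together.

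For the inequality, several short proofs are known. They use the operator convexity of $-\log$ or the operator monotonicity of $\log$~\cite{nielsen-petz,lkh}, or an integral representation of the relative entropy~\cite{ruskai,frenkel}. For the inequality together with recovery, the shortest arguments we know follow one of two routes. The first is Petz's~\cite{petz03}, made quantitative in Ref.~\cite{cv}. It writes relative entropies as integrals of resolvents of relative modular operators, compares the resolvents, and then passes from resolvents to powers. The second works on a complex strip. Wilde~\cite{wilde} used interpolation of Schatten norms followed by a limit of R\'enyi quantities (see also Refs.~\cite{junge,fhsw}). Recently Yang~\cite{yang} reduced the analysis to one scalar function. Applying the Poisson formula for the strip, and differentiating it at a boundary point by dominated convergence, Yang obtained an exact integral formula for $I(R;E|Q)$, stated for full-rank states, from which both results can be read off.

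Here, we show that the integral formula can be dispensed with. The argument is the following:
\begin{enumerate}
\item To the state we attach a finite sum of exponentials $f(z)$, with $f(0)=1$ and $f'(0)=-I(R;E|Q)$.
\item On both edges of the strip $0\le\Re z\le1/2$ we have $|f|\le1$.
\item If $I(R;E|Q)\le0$, then $f$ is constant. Otherwise its leading Taylor term at the origin would push $\Re f$ above one inside the strip.
\item The equation $f(1/2)=1$ is a case of equality in the Cauchy--Schwarz inequality, and says that the state is recovered.
\end{enumerate}
Thus the inequality and its equality case come out of a single step. Singular states need no approximation argument.

Ref.~\cite{yang} is the closest earlier work. The function $f$, its derivative at the origin, and its behavior on the two edges are all there for full-rank states [Eqs.~(II.4), (II.12), and (III.4)--(III.9)]. The recovery channel is Petz's, and its rotated versions appear in Ref.~\cite{wilde}. Applying the maximum principle to a scalar trace function goes back to Lieb~\cite{lieb}. Step 3 is an elementary case of the Phragm\'en--Lindel\"of principle and Hopf's boundary lemma, which we prove directly, by the leading-term argument of d'Alembert and Argand. The final passage to reduced dynamics is Buscemi's. Our contribution is the observation that step 3 can replace all of the analytic machinery above, in every rank. It does not yield Yang's exact formula, which the theorem does not require.

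\medskip
\textit{Useful facts.}---All Hilbert spaces are finite dimensional, logarithms are natural, and identity tensor factors are usually omitted. We write $\|X\|_2^2=\Tr[XX^\dag]$. A \emph{channel} is a completely positive trace-preserving (CPTP) linear map. Apart from linear algebra and calculus, we use only the dilation of channels~\cite{stinespring}: each channel $\mE:Q\to Q'$ has the form $\mE(X)=\Tr_F[WXW^\dag]$ for some isometry $W:Q\to Q'F$.

Functions of an operator $A\ge0$, with spectral projectors $P_a$, are taken on its support:
\[
A^z=\sum_{a>0}a^zP_a\quad(z\in\mathbb{C}),\qquad \log A=\sum_{a>0}(\log a)P_a .
\]
Thus $A^0$ is the support projector, $A^zA^w=A^{z+w}$, $(A^z)^\dag=A^{\bar z}$, and $A^{it}$ is a contraction for real $t$. A bipartite state absorbs the support projector of its marginal:
\begin{equation}\label{eq:absorb}
\omega_X^0\,\omega_{XY}=\omega_{XY}=\omega_{XY}\,\omega_X^0 .
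\end{equation}
Indeed, $\|(\one-\omega_X^0)\omega_{XY}^{1/2}\|_2^2=\Tr[(\one-\omega_X^0)\omega_X]=0$.

\medskip
\textit{The data-processing inequality.}---Put $S(\rho)=-\Tr[\rho\log\rho]$ and $I(R;Q)_\rho=S(\rho_R)+S(\rho_Q)-S(\rho_{RQ})$. The conditional mutual information is
\begin{align}
I(R;E|Q)_\rho&=I(R;QE)_\rho-I(R;Q)_\rho\label{eq:cmi}\\
&=S(\rho_{RQ})+S(\rho_{QE})-S(\rho_Q)-S(\rho_{RQE}),\nonumber
\end{align}
and $\rho_{RQE}$ is a \emph{Markov state} if it vanishes.

As in Ref.~\cite{buscemi}, a \emph{joint evolution} is an isometry $V:QE\to Q'E'$, where $Q'$ and $E'$ may have any finite dimensions. Let $\sigma_{RQ'E'}=V\rho_{RQE}V^\dag$. The reduced dynamics \emph{satisfy the data-processing inequality} if
\begin{equation}\label{eq:dpi}
I(R;Q)_\rho\ge I(R;Q')_\sigma ,
\end{equation}
and they \emph{are CPTP} if some channel $\mE:Q\to Q'$ gives
\begin{equation}\label{eq:cptp}
\sigma_{RQ'}=(\id_R\otimes\mE)(\rho_{RQ}).
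\end{equation}

\medskip
\textit{From data processing to complete positivity.}---We can now state the main theorem. All proofs are in the Supplemental Material below.

\begin{theorem}[Buscemi]\label{theo:main}
For a finite-dimensional state $\rho_{RQE}$ of any rank, these conditions are equivalent:
\begin{enumerate}
\item[(a)] The reduced dynamics of every joint evolution satisfy~\eqref{eq:dpi}.
\item[(b)] $I(R;E|Q)_\rho=0$.
\item[(c)] The reduced dynamics of every joint evolution are CPTP, in the sense of~\eqref{eq:cptp}.
\end{enumerate}
\end{theorem}

With $Q'=QE$, the implication (b)$\Rightarrow$(c) is the recovery theorem. With a trivial initial environment, (b)$\Rightarrow$(a) is strong subadditivity. We prove both at once, in the following form.

\begin{proposition}
If a finite-dimensional state $\rho=\rho_{RQE}$ has $I(R;E|Q)_\rho\le0$, then $I(R;E|Q)_\rho=0$, and $\rho=(\id_R\otimes\mR)(\rho_{RQ})$ for some channel $\mR:Q\to QE$.
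\end{proposition}

The function used in the proof is
\begin{equation}\label{eq:f}
f(z)=\Tr\!\big[\rho^{1-z}\,\rho_{QE}^{z}\,\rho_Q^{-z}\,\rho_{RQ}^{z}\big].
\end{equation}

For completeness we also derive the second result of Ref.~\cite{buscemi}, by the linear-algebra reduction given there. Let $\mS_{QE}(\rho_{RQE})$ be the family \emph{steered} from $R$, obtained by normalizing the nonzero operators $\Tr_R[P_R\,\rho_{RQE}]$ with $P_R\ge0$. A family is \emph{post-selected} if it is obtained by normalizing the nonzero operators $\mP(X)$ with $X\ge0$, where $\mP$ is a fixed nonzero CP map from a finite-dimensional system to $QE$.

\begin{theorem}[Buscemi]\label{theo:2}
For a post-selected family $\mS$ of states of $QE$, these conditions are equivalent:
\begin{enumerate}
\item[(a)] $\mS=\mS_{QE}(\rho_{RQE})$ for some Markov state $\rho_{RQE}$.
\item[(b)] For each joint evolution $V$ there is a channel $\mE$ with $\Tr_{E'}[V\omega V^\dag]=\mE(\Tr_E\omega)$ for all $\omega\in\mS$.
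\end{enumerate}
\end{theorem}

\medskip
\textit{First example: classical states.}---Let $\rho$ be diagonal in a product basis, with entries $p(r,q,e)$, and let $m=p(r,q)p(q,e)/p(q)$ be the associated Markov chain. Then $f(z)=\sum p^{1-z}m^z$, summed over the support of $p$. This function is convex on the real axis, so $f'(0)\ge0$ forces $\sum\sqrt{pm}=f(1/2)\ge1$, and hence $p=m$. For a quantum state the coefficients of the exponentials in $f$ can be complex. The bound on the two edges of the strip then takes over the role of convexity.

\medskip
\textit{Second example: almost Markov states.}---The same argument, applied to $e^{zI(R;E|Q)_\rho}f(z)$, shows that for every finite-dimensional state some channel $\mR:Q\to QE$ satisfies
\begin{equation}\label{eq:fr}
F\big(\rho_{RQE},(\id_R\otimes\mR)(\rho_{RQ})\big)\ge e^{-I(R;E|Q)_\rho/2},
\end{equation}
where $F(\rho,\tau)=\Tr\sqrt{\rho^{1/2}\tau\rho^{1/2}}$. This is the Fawzi--Renner bound~\cite{fr}, obtained with a rotated Petz map as in Ref.~\cite{wilde}. It is not used in the proof of either theorem.

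\begin{thebibliography}{99}
\bibitem{pechukas} P. Pechukas, Phys. Rev. Lett. \textbf{73}, 1060 (1994); R. Alicki, Phys. Rev. Lett. \textbf{75}, 3020 (1995).
\bibitem{buscemi} F. Buscemi, Phys. Rev. Lett. \textbf{113}, 140502 (2014), arXiv:1307.0363.
\bibitem{lieb-ruskai} E. H. Lieb and M. B. Ruskai, J. Math. Phys. \textbf{14}, 1938 (1973).
\bibitem{petz86} D. Petz, Commun. Math. Phys. \textbf{105}, 123 (1986).
\bibitem{hjpw} P. Hayden, R. Jozsa, D. Petz, and A. Winter, Commun. Math. Phys. \textbf{246}, 359 (2004).
\bibitem{nielsen-petz} M. A. Nielsen and D. Petz, arXiv:quant-ph/0408130.
\bibitem{lkh} T.-C. Lin, I. H. Kim, and M.-H. Hsieh, arXiv:2211.13372.
\bibitem{ruskai} M. B. Ruskai, arXiv:quant-ph/0604206.
\bibitem{frenkel} P. E. Frenkel, Quantum \textbf{7}, 1102 (2023); G. Yoeli and G. Gour, arXiv:2612.06196.
\bibitem{petz03} D. Petz, Rev. Math. Phys. \textbf{15}, 79 (2003), arXiv:quant-ph/0209053.
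\bibitem{cv} E. A. Carlen and A. Vershynina, arXiv:1710.02409.
\bibitem{wilde} M. M. Wilde, Proc. R. Soc. A \textbf{471}, 20150338 (2015), arXiv:1505.04661.
\bibitem{junge} M. Junge, R. Renner, D. Sutter, M. M. Wilde, and A. Winter, Ann. Henri Poincar\'e \textbf{19}, 2955 (2018).
\bibitem{fhsw} T. Faulkner, S. Hollands, B. Swingle, and Y. Wang, arXiv:2006.08002.
\bibitem{yang} T.-H. Yang, \emph{Quantum data processing equality}, arXiv:2609.33815.
\bibitem{lieb} E. H. Lieb, Adv. Math. \textbf{11}, 267 (1973); see also M. B. Ruskai, arXiv:quant-ph/0404126.
\bibitem{stinespring} W. F. Stinespring, Proc. Am. Math. Soc. \textbf{6}, 211 (1955); M.-D. Choi, Linear Algebra Appl. \textbf{10}, 285 (1975).
\bibitem{fr} O. Fawzi and R. Renner, Commun. Math. Phys. \textbf{340}, 575 (2015).
\end{thebibliography}

\onecolumngrid
\newpage
\setcounter{equation}{0}
\renewcommand{\theequation}{S.\arabic{equation}}

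\begin{center}\textbf{Supplemental Material}\end{center}

We keep the conventions of the main text. In particular, powers and logarithms are taken on supports. The \emph{strip} is the set $0\le\Re z\le1/2$, and its \emph{edges} are the lines $\Re z=0$ and $\Re z=1/2$.

\section{Proof of Theorem~\ref{theo:main}}

\begin{lemma}
Let $f(z)=\sum_jc_je^{\lambda_jz}$ be a finite sum with $c_j\in\mathbb{C}$ and $\lambda_j\in\mathbb{R}$. Suppose that $f(0)=1$, that $f'(0)$ is real and nonnegative, and that $\Re f\le1$ on both edges. Then $f\equiv1$.
\end{lemma}

\begin{proof}
Around any point $w$, a nonconstant entire function $g$ has an expansion
\[
g(w+re^{i\theta})=g(w)+c\,r^ke^{ik\theta}+O(r^{k+1}),\qquad c\ne0,\quad k\ge1 .
\]
So $\Re g$ initially increases in every direction $\theta$ with $\Re(ce^{ik\theta})>0$. In particular, $\Re g$ has no local maximum.

Suppose that $f$ is not constant, and expand it at $w=0$. There is then a direction of increase with $|\theta|<\pi/2$. If $k=1$, take $\theta=0$, since $c=f'(0)>0$. If $k\ge2$, the angle $k\theta$ covers all of $(-\pi,\pi)$. Hence $\Re f(z_1)>1$ at some point $z_1$ of the strip.

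Let $g(z)=f(z)+\epsilon(z^2-\frac14)$, with $\epsilon>0$ so small that $\Re g(z_1)>1$. On the strip, $f$ is bounded and $\Re(z^2-\frac14)\le-(\Im z)^2$. Thus $\Re g\le1$ on the edges, and $\Re g\to-\infty$ as $|z|\to\infty$ in the strip. So $g$ is nonconstant, and $\Re g$ attains its maximum over the strip at an interior point, a contradiction.
\end{proof}

\begin{proof}[Proof of the Proposition]
Put $K_z=\rho_{QE}^z\rho_Q^{-z}$ and $M_z=K_z\rho_{RQ}^z$, so that the function~\eqref{eq:f} is
\[
f(z)=\Tr[\rho^{1-z}M_z].
\]
Inserting the four spectral decompositions shows that $f$ has the form required by the Lemma. We check the other hypotheses.

\emph{At the origin.} Apply the product rule. All support projectors are absorbed by $\rho$, by~\eqref{eq:absorb} and cyclicity of the trace. Hence $f(0)=1$ and
\begin{equation}\label{eq:der}
f'(0)=\Tr\big[\rho\,(-\log\rho+\log\rho_{QE}-\log\rho_Q+\log\rho_{RQ})\big]=-I(R;E|Q)_\rho ,
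\end{equation}
which is nonnegative by assumption.

\emph{On the left edge.} The number $f(it)=\Tr[\rho\,\rho^{-it}M_{it}]$ is the expectation of a product of contractions, so $|f(it)|\le1$.

\emph{On the right edge.} Here $z+\bar z=1$, so $\Tr_E[K_z^\dag K_z]=\rho_Q^{-\bar z}\rho_Q\,\rho_Q^{-z}=\rho_Q^0$. The CP map
\[
\mR_z(X)=K_z(X\otimes\one_E)K_z^\dag+\Tr[(\one-\rho_Q^0)X]\,\rho_{QE}
\]
therefore preserves the trace, and is a channel $Q\to QE$. Its second term vanishes on $\rho_{RQ}$ by~\eqref{eq:absorb}, so
\begin{equation}\label{eq:rec}
(\id_R\otimes\mR_z)(\rho_{RQ})=M_zM_z^\dag .
\end{equation}
Taking the trace gives $\|M_z\|_2=1$. Since also $\|\rho^{1-z}\|_2=1$, the Cauchy--Schwarz inequality gives $|f(z)|\le1$.

By the Lemma, $f\equiv1$. Thus $I(R;E|Q)_\rho=-f'(0)=0$, and
\[
\|M_{1/2}-\rho^{1/2}\|_2^2=2-2\Re f(1/2)=0 .
\]
Equation~\eqref{eq:rec} at $z=1/2$ now reads $(\id_R\otimes\mR_{1/2})(\rho_{RQ})=\rho$.
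\end{proof}

\begin{proof}[Proof of the theorem]
(a) implies (b). Take $Q'=QE$, $E'$ trivial, and $V$ the identity. By~\eqref{eq:cmi}, inequality~\eqref{eq:dpi} says that $I(R;E|Q)_\rho\le0$, and the Proposition gives (b).

(b) implies (c). With $\mR$ from the Proposition, the channel $\mE(X)=\Tr_{E'}[V\mR(X)V^\dag]$ satisfies~\eqref{eq:cptp}.

(c) implies (a). Dilate $\mE$ to an isometry $W:Q\to Q'F$, and put $\tau_{RQ'F}=W\rho_{RQ}W^\dag$, so that $\tau_{RQ'}=\sigma_{RQ'}$. Isometries preserve entropy, hence
\[
I(R;Q)_\rho-I(R;Q')_\sigma=I(R;Q'F)_\tau-I(R;Q')_\tau=I(R;F|Q')_\tau .
\]
By the Proposition applied to $\tau$, this number cannot be negative.
\end{proof}

\section{Proof of Theorem~\ref{theo:2}}

\begin{proof}
The family $\mS$ is steered from at least one tripartite state. Indeed, $J=\sum_{i,j}|i\rangle\langle j|_R\otimes\mP(|i\rangle\langle j|)$ is positive and nonzero, and $\Tr_R[P_RJ]=\mP(P_R^T)$, so $\mS=\mS_{QE}(J/\Tr J)$.

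Now let $\rho_{RQE}$ be any state with $\mS_{QE}(\rho_{RQE})=\mS$. Positive operators span all operators on $R$, so a linear map $\mL$ vanishes on $\mS$ if and only if $(\id_R\otimes\mL)(\rho_{RQE})=0$. Take $\mL(X)=\Tr_{E'}[VXV^\dag]-\mE(\Tr_EX)$. This shows that condition (b) is equivalent to condition (c) of Theorem~\ref{theo:main} for $\rho_{RQE}$, and thus to $\rho_{RQE}$ being a Markov state. Both implications follow.
\end{proof}

\section{Proof of the bound~(\ref{eq:fr})}

\begin{proof}
Equations~\eqref{eq:der} and~\eqref{eq:rec}, and the bound on the left edge, hold for every state. Write $I=I(R;E|Q)_\rho$ and $h(z)=e^{Iz}f(z)$. Then $h(0)=1$, $h'(0)=0$, and $|h|\le1$ on the left edge. If $|h|<1$ held everywhere on the right edge, the Lemma would give $h\equiv1$, a contradiction. So there is a point $z=1/2+it$ with
\[
e^{-I/2}\le|f(z)|=\big|\Tr[\rho^{-it}\rho^{1/2}M_z]\big|\le\|\rho^{1/2}M_z\|_1=F(\rho,M_zM_z^\dag),
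\]
where $\|X\|_1=\Tr\sqrt{XX^\dag}$. By~\eqref{eq:rec}, the channel $\mR_z$ satisfies~\eqref{eq:fr}.
\end{proof}

\end{document}
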